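# Worst-Case Limits of Denoisers with Doubly Stochastic Gradient on Images with Repeating Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**—Plug-and-play (P&P) priors were brought to electron microscopy in order to exploit structures that repeat at unknown locations. The accompanying convergence theorem requires the gradient of the denoiser to be doubly stochastic. We ask how much a denoiser of this kind, nonlinear but fixed before the data are seen, can gain from repetition.

We bound its worst-case mean squared error in white Gaussian noise by a combinatorial parameter of the possible arrangements of the repeats. For an $n\times n$ crystal with period $q$ or $q+1$, where $n\le q(q+1)$, the noise variance can at best be halved, and the constant is asymptotically exact. For two-valued plane waves of unknown direction on $N=2^k$ pixels, the best gain is of order $\log N$, and a prior built from Reed–Muller codes attains it. On the same images, denoisers that are only nonexpansive, or only row stochastic, gain at least order $N/\log N$. When image contrast is unrestricted, the lower bound extends to P&P fixed points for linear Gaussian forward models, including noisy sparse interpolation.

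**Index Terms**—Plug-and-play, doubly stochastic gradient, non-local means, minimax risk, submodular functions, Reed–Muller codes.

## I. Introduction

A microscope image of a crystal can contain a thousand copies of one unit cell. If their positions are known, averaging $m$ copies divides the noise variance by $m$. Non-local means (NLM) [3] tries to obtain this gain without knowing the positions.

Sreehari et al. [1] used NLM as a prior within the P&P framework [2]. Their convergence theorem assumes that the gradient of the denoiser is doubly stochastic at every input. The hypothesis allows nonlinear denoisers, but they meet it by adapting the NLM weights for some iterations and then freezing them. Recent trainable denoisers follow the same plan [4], [5]. In each case the repeats are located during a stage that the theorem does not cover. Could a nonlinear denoiser locate them by itself while keeping a doubly stochastic gradient?

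Existing performance bounds do not decide this. Chan [6] analyzed P&P with symmetric doubly stochastic filters, but those filters are linear. Arias-Castro et al. [7] studied NLM and related filters, rather than every denoiser in a class. Celentano and Montanari [8] and Tan et al. [9] proved barriers for all convex penalties in regression with random designs. However, convexity is not the obstacle here, since convex priors do very well on our examples.

The closest mathematical work concerns submodular set functions. Chekuri et al. [12, Theorem 2.12] used a matroid connectivity function on $\mathbb F_2^d$ to show that a submodular function can be much smaller on all affine hyperplanes than at its maximum. That paper and its sequel [13] study which families of sets approximately maximize every nonnegative submodular function. The same phenomenon underlies our plane-wave example, and we do not claim it as new. Denoising requires more, because the subgradients of the prior must reproduce the Gaussian noise almost exactly.

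In this paper, we prove a lower bound on the worst-case error of every denoiser with doubly stochastic gradient, symmetric or not. We show that the bound is asymptotically exact on product grids, and exact in order for plane waves over every finite field. The constructions use the submodular priors described by Bach [10] and the subgradient error bound of Oymak and Hassibi [11]. They also use the idea of Kudekar et al. [14] that the symmetry of a code forces a sharp erasure threshold.

## II. Plug-and-Play Framework and Image Model

Let $\Omega$ be a set of $N\ge2$ pixels. We observe an image $x\in\mathbb R^N$ through

$$y=Ax+\sigma z,\qquad z\sim\mathcal N(0,I_M),\tag{1}$$

where $A\neq0$ and $\sigma>0$. The P&P algorithm repeats the steps

$$\hat x\leftarrow\arg\min_{w\in\mathbb R^N}\Big\{\frac{\|y-Aw\|^2}{2\sigma^2}+\frac{\|w-\hat v+u\|^2}{2\sigma_\lambda^2}\Big\},\qquad \hat v\leftarrow H(\hat x+u),\qquad u\leftarrow u+\hat x-\hat v .$$

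We impose no positivity constraint. With $\gamma=\sigma_\lambda^2/\sigma^2$, every fixed point satisfies

$$\hat x=H\big(\hat x+\gamma A^t(y-A\hat x)\big).\tag{2}$$

Let $\mathcal D$ be the class of continuously differentiable maps $H:\mathbb R^N\to\mathbb R^N$ whose gradient is everywhere doubly stochastic. That is, its entries are nonnegative and its rows and columns sum to one. These are conditions 1 and 2 of [1, Theorem III.1].

The proof in [1] also uses symmetry and nonnegative eigenvalues, which do not follow from these conditions. We write $\mathcal D_+$ for the subclass with symmetric positive semidefinite gradient. Its members are proximal mappings by Moreau's theorem [15]. Our lower bounds hold on all of $\mathcal D$, and the denoisers that attain them lie in $\mathcal D_+$.

A *layout* is a partition $P$ of $\Omega$ into cells, where the pixels of a cell are copies of one another. Let $V_P$ be the space of images that are constant on each cell. A layout *separates* two pixels if they lie in different cells. We know only that the true layout belongs to a family $\mathcal P$, so that $x\in\mathcal X=\bigcup_{P\in\mathcal P}V_P$. Define

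$$R(H,x)=\frac1N\,\mathbb E\|H(x+\sigma z)-x\|^2,\qquad R(H)=\sup_{x\in\mathcal X}R(H,x).$$

The *gain* of $H$ is $\sigma^2/R(H)$.

We assume throughout that any two pixels are separated by some layout. For $P\in\mathcal P$, let $\Lambda_P$ be the minimum of $\sum_{Q\in\mathcal P}\lambda_Q$ over weights $\lambda_Q\ge0$ such that

$$\sum_{Q\text{ separates }i,j}\lambda_Q^2\ge1\quad\text{whenever } i\ne j\text{ share a cell of }P.\tag{3}$$

The *separation number* of the family is $\Lambda=\max_P\Lambda_P$.

Below, $C$ denotes absolute constants, and $\Phi$ and $\varphi$ are the standard normal distribution function and density.

## III. Error Bounds for Denoisers with Doubly Stochastic Gradient

Our first theorem bounds the gain by $1+\Lambda^2$, whatever the sizes of the cells.

**Theorem III.1.** *Suppose that:*

1. *$H\in\mathcal D$ and $\gamma>0$ do not depend on $y$;*
2. *$\hat x=\hat x(y)$ is a measurable solution of (2);*
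3. *$\sup_{x\in\mathcal X}\mathbb E\|\hat x-x\|^2<\infty$.*

*Then, with $\|A\|_*$ the sum of the singular values of $A$,*

$$\sup_{x\in\mathcal X}\mathbb E\|A(\hat x-x)\|^2\ \ge\ \frac{\sigma^2\|A\|_*^2}{\|A\|_F^2+\Lambda^2\max_{P}\sum_{c\in P}\|A1_c\|^2}.\tag{4}$$

*In particular, every $H\in\mathcal D$ satisfies*

$$R(H)\ge\frac{\sigma^2}{1+\Lambda^2}.\tag{5}$$

Inequality (5) is the case $A=I$, $\gamma=1$, in which $\hat x=H(y)$.

The proof is in Appendix A. It considers the largest total intensity that $H$ can move out of a set of pixels. This is a submodular function of the set, even when $H$ is not a proximal mapping. Small bias makes the function small on typical unions of cells. A Gaussian comparison then makes it small on the level sets of the noise, so little noise can be removed.

That argument uses images of large contrast. The next theorem shows that the obstruction is already present when the contrast equals the noise level.

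**Theorem III.2.** *Let $P_1,\dots,P_K\in\mathcal P$, with repetitions allowed. Suppose that any two pixels are separated by at least $\delta K$ of them, where $\delta>0$. Then for every $H\in\mathcal D$ and $h>0$ there is an $x\in\mathcal X\cap\{0,h\}^N$ with*

$$R(H,x)\ge\frac{\delta^2\min(\sigma^2,h^2)}{1024\,K}.$$

Both theorems apply whenever no pair of pixels is likely in advance to be a repeat.

**Corollary III.3.** *Suppose that, under some distribution on $\mathcal P$, any two pixels share a cell with probability at most $p\in(0,1/2]$. Put $K=\lceil16\log N/\log(1/p)\rceil$. Then $\Lambda^2\le4K$, and Theorem III.2 applies with this $K$ and $\delta=1/4$.*

These two results are proved in Appendix B.

## IV. Denoisers That Attain the Bounds

A fixed doubly stochastic matrix $W$ gains nothing. Indeed, $R(W)<\infty$ forces $W1_c=1_c$ for every cell, so $W_{ij}=0$ whenever $i$ and $j$ are separated, and $W=I$. Nonlinear denoisers do better, and the constant in (5) cannot be improved.

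**Theorem IV.1.** *Fix $K\ge2$. Let $\Omega$ be a $q_1\times\dots\times q_K$ grid, and let the $a$-th layout group the pixels by their $a$-th coordinate. Then $\inf_{\mathcal D}R$ and $\inf_{\mathcal D_+}R$ are at least*

$$\frac{\sigma^2}{1+(K-1)^2},$$

*and both converge to this value as $\min_aq_a\to\infty$.*

The logarithm in Corollary III.3 is also necessary. Let $q$ be a prime power, let $k\ge2$, and take $\Omega=\mathbb F_q^k$. A *plane wave* is an image $x_i=\theta(\ell(i))$, where both the nonzero linear form $\ell$ and the motif $\theta:\mathbb F_q\to\mathbb R$ are unknown. The layouts are the partitions into parallel hyperplanes. Each motif value appears $q^{k-1}$ times.

**Theorem IV.2.** *For plane waves on $\mathbb F_q^k$,*

$$\frac{\sigma^2}{1+64k}\le\inf_{H\in\mathcal D}R(H)\le\inf_{H\in\mathcal D_+}R(H)\le\frac{C\sigma^2}{k}.$$

*The order $\sigma^2/k$ is unchanged if the images are restricted to the values $\{0,h\}$, for any $h\ge\sigma$.*

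To define the prior, let $\rho_r(S)$ be the dimension of the space of restrictions to $S\subseteq\Omega$ of polynomials over $\mathbb F_q$ of degree at most $r$. This is the rank function of a Reed–Muller code. Put

$$\psi(S)=\sum_{r=0}^{d-1}\rho_r(S)-\frac d2|S|,\qquad d=k(q-1).\tag{6}$$

The denoiser is a smoothed proximal mapping of a multiple of $\int\psi(\{i:x_i>t\})\,dt$. We make no claim about its speed in practice.

A matrix is doubly stochastic exactly when it is both row stochastic and nonexpansive. For the less familiar direction, $W1=1$ and $\|W\|\le1$ give $W^t1=1$ by the equality case of Cauchy–Schwarz. Neither property alone causes the obstruction.

**Proposition IV.3.** *For plane waves on $\mathbb F_q^k$:*

1. *some smooth proximal mapping has $R(H)\le C\sigma^2(q+\log N)/N$;*
2. *some smooth denoiser with row stochastic gradient has $R(H)\le C\sigma^2q^2(\log N)/N$.*

The results of this section are proved in Appendix C. Table I compares them.

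**Table I.** Best worst-case gain on plane waves with $q=2$.

| Denoiser class | Gain |
|---|---|
| Fixed doubly stochastic matrix | $1$ |
| Doubly stochastic gradient | of order $\log N$ |
| Row stochastic gradient | at least $N/(C\log N)$ |
| Proximal mapping | at least $N/(C\log N)$ |

## V. Crystal and Particle Models

Consider $n\times n$ images that have period $q$ in both directions or period $q+1$ in both directions, with $n\le q(q+1)$. No two pixels share a cell in both layouts, so $\Lambda\le1$. Hence $R(H)\ge\sigma^2/2$ for every $H\in\mathcal D$.

When $n=q(q+1)$, the Chinese remainder theorem identifies this model with a $q^2\times(q+1)^2$ grid. By Theorem IV.1, the best gain tends to exactly 2 as $q\to\infty$, although the number of copies tends to infinity.

For example, take a $1024\times1024$ image with period 32 or 33. Every denoiser in $\mathcal D$ gains at most a factor of 2, or about 3 dB. Orthogonal projection onto the sum of the two image spaces is a proximal mapping. It gains at least $1024^2/(32^2+33^2)>496$, or about 27 dB.

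For a particle model, divide the image into equal tiles, each a copy of one of $b\ge2$ unknown particles. If the particles are assigned uniformly at random, two pixels share a cell with probability at most $1/b$. By Corollary III.3, the gain is at most $C(1+\log N/\log b)$.

## VI. Sparse Interpolation Forward Model

Suppose that $A$ samples $M$ distinct pixels. Then $\|A\|_*=\|A\|_F^2=\sum_{c\in P}\|A1_c\|^2=M$. Theorem III.1 says that either the worst-case error is infinite or

$$\sup_{x\in\mathcal X}\frac1M\mathbb E\|A(\hat x-x)\|^2\ge\frac{\sigma^2}{1+\Lambda^2}.$$

For the crystal, the worst-case error on the sampled pixels is thus at least half the noise variance. This holds for every fixed $\sigma_\lambda$ and every choice among fixed points.

At bounded contrast, $\sigma_\lambda$ matters. Take $A=I$. If $\gamma\le1$, then $\hat x=H(v)$, where $v$ is the unique solution of $v=\gamma y+(1-\gamma)H(v)$. With $W=\nabla H(v)$, the gradient of $y\mapsto\hat x$ is $\gamma\sum_{j\ge0}(1-\gamma)^jW^{j+1}$. This is doubly stochastic, so Theorem III.2 applies to the reconstruction.

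It does not apply uniformly to large $\gamma$. For the crystal, let $W$ be the mean of the two cell-averaging matrices. Then $\hat x=\gamma(I+(\gamma-1)W)^{-1}Wy$, which tends to the projection of Section V as $\gamma\to\infty$. So unrestricted contrast is needed for a bound that is uniform in $\gamma$.

## VII. Conclusions

A fixed denoiser with doubly stochastic gradient has worst-case gain at most $1+\Lambda^2$. This bound is asymptotically exact on product grids and exact in order for plane waves.

The results do not limit the two-stage methods of [1], [4], [5], whose frozen matrices depend on the data. They show that, on our image models, the adaptive stage cannot be absorbed into a single denoiser of the same class without losing most of the available gain. The loss comes from requiring nonnegative entries in the gradient, a property that Moreau's theorem does not need.

## Appendix A: Proof of Theorem III.1

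A set function is *submodular* if $\psi(S\cap T)+\psi(S\cup T)\le\psi(S)+\psi(T)$. If it is finite and $\psi(\emptyset)=0$, its *Lovász extension* is

$$f(w)=t_0\psi(\Omega)+\int_{t_0}^\infty\psi(\{i:w_i>t\})\,dt,\qquad t_0<\min_iw_i .$$

Write $\wedge$ and $\vee$ for the pixelwise minimum and maximum. Considering level sets gives

$$f(w\wedge w')+f(w\vee w')\le f(w)+f(w'),\qquad f(w+t1)=f(w)+t\psi(\Omega).\tag{7}$$

**Theorem A.1** (Edmonds, Lovász; see [10]). *The Lovász extension of a submodular function is convex, piecewise linear and positively homogeneous. Order the pixels so that $w$ is nonincreasing, breaking ties arbitrarily, and let $S_i$ be the set of predecessors of $i$. Then $g_i=\psi(S_i\cup\{i\})-\psi(S_i)$ defines a subgradient $g\in\partial f(w)$.*

The next lemma is a standard form of Slepian's comparison; compare [16].

**Lemma A.2.** *Let $f$ be as above, and let $X,Y$ be centered Gaussian vectors with $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$. Then $\mathbb Ef(X)\le\mathbb Ef(Y)$.*

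*Proof:* By convolution with a narrow Gaussian, we may assume that $f$ is smooth and satisfies (7). Its Hessian then has nonpositive off-diagonal entries and zero row sums. Take $X,Y$ independent and put $Z_t=\sqrt{1-t}\,X+\sqrt t\,Y$. Gaussian integration by parts gives

$$\frac d{dt}\mathbb Ef(Z_t)=-\frac14\sum_{i\ne j}\big[\mathbb E(Y_i-Y_j)^2-\mathbb E(X_i-X_j)^2\big]\,\mathbb E\,\partial_{ij}f(Z_t)\ge0.\qquad∎$$

**Lemma A.3.** *Let $H\in\mathcal D$ and $G(v)=(v-H(v))/\gamma$. Then $\langle1,G(v)\rangle$ does not depend on $v$. Moreover, if $\min_S(v'-v)\ge\max_{\Omega\setminus S}(v'-v)$, then $\langle1_S,G(v')\rangle\ge\langle1_S,G(v)\rangle$.*

*Proof:* Put $w=v'-v$. Integrating the gradient gives $H(v')-H(v)=Ww$ with $W$ doubly stochastic, which proves the first claim. The vector $W^t1_S$ has entries in $[0,1]$ that sum to $|S|$. Choose $t$ between $\max_{\Omega\setminus S}w$ and $\min_Sw$. Then

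$$\langle1_S,(I-W)w\rangle=\sum_j(1_S-W^t1_S)_j\,(w_j-t),$$

and every term is nonnegative. ∎

*Proof of Theorem III.1:* Write $e=\hat x-x$, and let $v$ be the argument of $H$ in (2). Then

$$G(v)=A^t(\sigma z-Ae),\qquad v-x=e+\gamma G(v).\tag{8}$$

By condition 3, both vectors are bounded in $L^2$, uniformly over $x\in\mathcal X$.

We first construct a submodular function. Define

$$\psi(S)=\sup_{w\in\mathbb R^N}\langle1_S,G(w)\rangle\in(-\infty,\infty].$$

Comparing $v_n$ with each fixed $w$ in Lemma A.3 shows that

$$\min_Sv_n-\max_{\Omega\setminus S}v_n\to\infty\quad\Longrightarrow\quad\langle1_S,G(v_n)\rangle\to\psi(S).\tag{9}$$

The same holds with convergence in probability. For $S=\emptyset$ or $S=\Omega$, the conclusion needs no hypothesis. Taking $v_n=n(1_S+1_T)$ gives

$$\psi(S\cap T)+\psi(S\cup T)=\lim_n\langle1_S+1_T,G(v_n)\rangle\le\psi(S)+\psi(T).$$

We next show that $\psi$ is finite. For a cell $c$, take the true image $x=n1_c$. By (8) and (9), $\langle1_c,G(v)\rangle$ is bounded in $L^2$ and tends to $\psi(c)$ in probability. Thus $\psi(c)<\infty$. Every set is a union of intersections of cells, so submodularity makes $\psi$ finite everywhere. Since $G_i\le\psi(\{i\})$ and $\sum_iG_i$ is constant, $G$ is bounded.

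Let $f$ be the Lovász extension of $\psi$. Any $w$ is a constant image plus a positive combination of the indicators of its upper level sets. Therefore

$$\langle G(v'),w\rangle\le f(w)\quad\text{for all }v'.\tag{10}$$

By (9), also $\langle G(v_n),w\rangle\to f(w)$ in probability whenever $v_n-nw$ is bounded in $L^2$.

We now compare noise with signal. For each layout $Q$, let $\xi_Q$ take independent standard normal values on the cells of $Q$. Take these images independent of one another and of $z$. Choose $P$ to maximize $a=\mathbb Ef(\xi_P)$. By Jensen's inequality, $a\ge0$. Let $\lambda_Q$ be optimal in (3), so that $\lambda_P=0$.

Let $A=U\Sigma V^t$ be a compact singular value decomposition, and put $\zeta=VU^tz$. Then $\mathbb E(\zeta_i-\zeta_j)^2\le2$. For $t>0$, set

$$X=t\xi_P+\zeta,\qquad Y=\sqrt{t^2+1}\,\xi_P+\sum_Q\lambda_Q\xi_Q .$$

If $i\ne j$ share a cell of $P$, then $\mathbb E(X_i-X_j)^2\le2\le\mathbb E(Y_i-Y_j)^2$ by (3). Otherwise the same holds with $2t^2+2$ in place of 2. Lemma A.2 and sublinearity of $f$ give

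$$\mathbb Ef(t\xi_P+\zeta)\le\big(\sqrt{t^2+1}+\Lambda\big)a.\tag{11}$$

Finally, take the true image $x=n\xi_P$, and let $e_n$ and $g_n=G(v_n)$ be the quantities in (8). Conditioning on $\xi_P$ and using the boundedness of $G$, we get $\mathbb E\langle g_n,\xi_P\rangle\to a$. By (10) and (11),

$$\limsup_n\mathbb E\langle g_n,\zeta\rangle\le\big(\sqrt{t^2+1}-t+\Lambda\big)a .$$

Letting $t\to\infty$ yields $\limsup_n\mathbb E\langle g_n,\zeta-\Lambda\xi_P\rangle\le0$.

On the other hand, let $B$ be the left side of (4). By (8) and Cauchy–Schwarz,

$$\begin{aligned}\mathbb E\langle g_n,\zeta-\Lambda\xi_P\rangle&=\sigma\|A\|_*-\mathbb E\langle Ae_n,A\zeta-\Lambda A\xi_P\rangle\\&\ge\sigma\|A\|_*-\sqrt B\,\Big(\|A\|_F^2+\Lambda^2\sum_{c\in P}\|A1_c\|^2\Big)^{1/2}.\end{aligned}$$

The last expression must be nonpositive, which proves (4). ∎

## Appendix B: Proofs of Theorem III.2 and Corollary III.3

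*Proof of Theorem III.2:* Let $\epsilon^2$ be the largest value of $R(H,x)$ on $\mathcal X\cap\{0,h\}^N$, and let $G(v)=v-H(v)$. Let $\xi_1,\dots,\xi_K$ be independent Gaussian images for $P_1,\dots,P_K$, as in Appendix A. With $\Phi$ applied pixelwise, put

$$\xi=\frac1{\sqrt K}\sum_a\xi_a,\qquad w=\frac{\xi+z}{\sqrt2},\qquad v=\sigma z+h\Phi(w),\qquad\beta=\frac1N\mathbb E\langle G(v),\xi\rangle .$$

The covariance $\Gamma$ of $\xi$ has unit diagonal, and its other entries are at most $1-\delta$.

We first bound $\beta$. Fix $a$, and put $S_t=\{i:(\xi_a)_i>t\}$. Let $\chi_t=1_{S_t}$ for $t\ge0$ and $\chi_t=1_{S_t}-1$ for $t<0$. Then $\xi_a=\int\chi_t\,dt$.

The vector $h1_{S_t}+\sigma z-v$ is positive on $S_t$ and negative elsewhere. So Lemma A.3 gives

$$\langle\chi_t,G(v)\rangle\le\langle\chi_t,G(h1_{S_t}+\sigma z)\rangle=\langle\chi_t,\sigma z-e_t\rangle,$$

where $e_t$ is the denoising error at $h1_{S_t}\in\mathcal X$. Given $\xi_a$, the mean of the right side is at most $\|\chi_t\|\sqrt N\epsilon$. Also $\mathbb E\|\chi_t\|^2=N\Phi(-|t|)\le\frac N2e^{-t^2/2}$. Integrating over $t$ and summing over $a$ gives

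$$\beta\le\sqrt{2\pi K}\,\epsilon.\tag{12}$$

We next show that little noise is removed at $v$. The matrix $L=\nabla G(v)$ has diagonal entries in $[0,1]$, nonpositive off-diagonal entries, and zero column sums. Hence $\sum_i\Gamma_{ij}L_{ij}\ge\delta L_{jj}$. Put $\omega_j=h\varphi(w_j)/\sqrt2$ and $\tau=N^{-1}\sum_j\mathbb E[L_{jj}\omega_j]$. Gaussian integration by parts gives

$$\beta=\frac1N\sum_{i,j}\Gamma_{ij}\,\mathbb E[L_{ij}\omega_j]\ge\delta\tau .$$

We have $\omega_j\ge h/6$ when $|w_j|\le1$, and $\mathbb P(|w_j|>1)<1/3$. Therefore

$$\frac1N\mathbb E\langle G(v),z\rangle=\frac1N\sum_j\mathbb E[L_{jj}(\sigma+\omega_j)]\le\frac\sigma3+\Big(1+\frac{6\sigma}h\Big)\frac\beta\delta.\tag{13}$$

Finally, $v-\sigma z$ and $w$ have the same upper level sets. Lemma A.3 thus gives $\langle G(v)-G(\sigma z),\xi+z\rangle\ge0$. Since $R(H,0)\le\epsilon^2$, we have $\mathbb E\langle G(\sigma z),\xi+z\rangle\ge N(\sigma-\epsilon)$. Combining these facts with (12) and (13),

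$$\frac{2\sigma}3\le\epsilon+\Big(2+\frac{6\sigma}h\Big)\frac{\sqrt{2\pi K}}\delta\,\epsilon\le\big(1+8\sqrt{2\pi}\big)\max\Big(1,\frac\sigma h\Big)\frac{\sqrt K}\delta\,\epsilon .$$

The theorem follows because $\frac32(1+8\sqrt{2\pi})<32$. ∎

*Proof of Corollary III.3:* Draw $K$ independent layouts, and let $Z$ count those that fail to separate a given pair. Markov's inequality for $p^{-Z}$ gives

$$\mathbb P(Z\ge3K/4)\le\big((2-p)p^{3/4}\big)^K\le p^{K/8}\le N^{-2}.$$

Here we used that $(2-p)p^{5/8}$ increases on $(0,1/2]$ and is below 1 at $p=1/2$. By a union bound, some draw separates every pair at least $K/4$ times. If $Q$ occurs $n_Q$ times in this draw, the weights $\lambda_Q=2n_Q/\sqrt K$ satisfy (3) and sum to $2\sqrt K$. ∎

## Appendix C: Proofs for Section IV

**Lemma C.1.** *Let $\psi$ be submodular with $\psi(\emptyset)=\psi(\Omega)=0$, let $f$ be its Lovász extension, and let $H_0$ be the proximal mapping of $f$. Then $H_0$ is a uniform limit of members of $\mathcal D_+$, and*

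$$\|H_0(x+\sigma z)-x\|\le\|\sigma z-g\|\quad\text{for all }g\in\partial f(x).\tag{14}$$

*Proof:* As in [11], inequality (14) follows from $H_0(x+g)=x$ and nonexpansiveness.

The point $H_0(y)$ is the unique minimizer of $J_y(v)=f(v)+\|v\|^2/2-\langle y,v\rangle$. Let $y\le y'$ have minimizers $v,v'$. By (7),

$$J_y(v\wedge v')+J_{y'}(v\vee v')\le J_y(v)+J_{y'}(v')-\langle y'-y,(v-v')_+\rangle .$$

Uniqueness gives $v\le v'$, so $H_0$ preserves order. It commutes with adding constants by (7), and it is the gradient of a convex function [15].

Its convolution with a Gaussian therefore has a gradient that is entrywise nonnegative, has unit row sums, and is symmetric positive semidefinite. Since $H_0$ is Lipschitz, these convolutions converge uniformly as the width tends to zero. ∎

*Proof of Theorem IV.1:* Giving weight one to each of the other layouts shows that $\Lambda\le K-1$. So (5) gives the lower bound.

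For the upper bound, we use Gaussian order statistics as weights, in the spirit of SLOPE [17]. Let $\mu_1\ge\dots\ge\mu_n$ be the means of the order statistics $z_{(j)}$ of $n$ independent standard normals. Put $\eta_n=n^{-1}\sum_j\operatorname{Var}z_{(j)}$. This is half the mean squared Wasserstein distance $W_2^2$ between two independent empirical measures, so $\eta_n\to0$ [18].

For each axis-parallel line $\ell$, with $n$ its length, the function $S\mapsto\mu_1+\dots+\mu_{|S\cap\ell|}$ is submodular and vanishes at $\emptyset$ and $\Omega$. Let $\psi$ be $\lambda$ times the sum of these functions.

Suppose that $x$ depends only on coordinate $a$. Theorem A.1, applied line by line, gives a subgradient $g=\lambda\sum_bg^{(b)}$, where $g^{(b)}$ arranges the $\mu_j$ along each line in direction $b$. We take $g^{(a)}$ deterministic, and $\|g^{(a)}\|^2\le N$.

For $b\ne a$, the image is constant on these lines, so we may order them by $z$. Then $\mathbb Eg^{(b)}=0$ and $\mathbb E\|z-g^{(b)}\|^2=N\eta_{q_b}$. Uniformly in $x$,

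$$\frac1N\mathbb E\|\sigma z-g\|^2\le\lambda^2+\big(\sigma-(K-1)\lambda\big)^2+o(1).$$

Choose $\lambda=\sigma(K-1)/(1+(K-1)^2)$ and apply Lemma C.1. ∎

For Theorem IV.2 we need two published inequalities.

**Theorem C.2** (Gaussian form of Talagrand's inequality [19]). *If $\phi$ is a locally Lipschitz function of a standard Gaussian vector, with $\phi$ and $\nabla\phi$ in $L^2$, then*

$$\operatorname{Var}\phi\le C\sum_j\frac{\|\partial_j\phi\|_{L^2}^2}{1+\log(\|\partial_j\phi\|_{L^2}/\|\partial_j\phi\|_{L^1})}.$$

**Theorem C.3** (Rio [20]). *Let $X_1,\dots,X_n$ be i.i.d. with mean zero, variance one and finite fourth moment. The squared $W_2$ distance between the law of $n^{-1/2}\sum_jX_j$ and $\mathcal N(0,1)$ is at most $C\,\mathbb EX_1^4/n$.*

Represent functions $\mathbb F_q^n\to\mathbb F_q$ by reduced polynomials, in which each exponent is below $q$. Total degree is invariant under invertible affine changes of variables. For $i\notin S$, let $D(i\mid S)$ be the least degree of a polynomial that vanishes on $S$ but not at $i$. Then

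$$\rho_r(S\cup\{i\})-\rho_r(S)=\mathbf 1\{D(i\mid S)\le r\}.\tag{15}$$

Sum (15) along any ordering of the pixels, with $S_i$ the predecessors of $i$. It follows that the numbers $D(i\mid S_i)$ are a rearrangement of the degrees of the reduced monomials.

The key step is that, when the pixels are ordered by the noise, these degrees almost reproduce the noise.

**Lemma C.4.** *Let $z$ be standard Gaussian on $\mathbb F_q^n$, with $n\ge1$. Put $d_n=n(q-1)$, $\nu^2=n(q^2-1)/12$, and*

$$D_i=D\big(i\mid\{j:z_j>z_i\}\big),\qquad Y_i=\frac{d_n/2-D_i}{\nu}.$$

*Then $\mathbb EY_i=0$ and $\mathbb E(z_i-Y_i)^2\le C/n$.*

*Proof:* By translation invariance, it suffices to treat $i=0$, and all $D_i$ have the same law. By the rearrangement property, this is the law of a sum of $n$ independent uniform variables on $\{0,\dots,q-1\}$. Thus $Y_0$ has mean zero and variance one.

For $0\le r<d_n$, define

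$$T_r=\min_{\deg\pi\le r,\ \pi(0)\ne0}\ \ \max_{j\ne0,\ \pi(j)\ne0}z_j .$$

Each maximum is over a nonempty set, because the indicator of a point has degree $d_n$. The variable $T_r$ is independent of $z_0$. Almost surely, $D_0\le r$ if and only if $z_0>T_r$.

We first show that $T_r$ is concentrated. Almost surely, its gradient is a coordinate vector with some index $J$. The linear group preserves $T_r$ and is transitive on the nonzero pixels, so $J$ is uniform on them. For $\phi=\chi(T_r)$ with $\chi$ a real polynomial, Cauchy–Schwarz gives $\|\partial_j\phi\|_{L^1}\le(q^n-1)^{-1/2}\|\partial_j\phi\|_{L^2}$. Theorem C.2 yields

$$\operatorname{Var}\chi(T_r)\le\kappa\,\mathbb E\chi'(T_r)^2,\qquad\kappa=C/n .$$

Put $m_r=\mathbb ET_r$. The choices $\chi(t)=t$ and $\chi(t)=(t-m_r)^2$ give

$$\mathbb E(T_r-m_r)^2\le\kappa,\qquad\mathbb E(T_r-m_r)^4\le5\kappa^2.\tag{16}$$

We next replace these thresholds by deterministic ones. Choose $t_r$ with $\mathbb P(z_0>t_r)=\mathbb P(D_0\le r)$. We have

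$$Y_0=\frac1\nu\Big(\sum_{r<d_n}\mathbf 1\{z_0>T_r\}-\frac{d_n}2\Big).$$

Define $Y^*$ by the same formula with $t_r$ in place of $T_r$. It has the law of $Y_0$ and is nondecreasing in $z_0$, so $(z_0,Y^*)$ is an optimal coupling. The standardized uniform summands are bounded by $\sqrt3$, so Theorem C.3 gives $\mathbb E(z_0-Y^*)^2\le C/n$. Also

$$\mathbb E(z_0-Y_0)^2=\mathbb E(z_0-Y^*)^2+\frac2\nu\sum_r\Delta_r,\qquad\Delta_r=\mathbb E\big[z_0\big(\mathbf 1\{z_0>t_r\}-\mathbf 1\{z_0>T_r\}\big)\big].\tag{17}$$

The two indicators have equal means, so the factor $z_0$ may be replaced by $z_0-m_r$. After that, replacing $t_r$ by $m_r$ can only increase the integrand. Hence

$$\Delta_r\le\mathbb E\int_{m_r}^{T_r}(t-m_r)\varphi(t)\,dt\le\frac{C}{n(1+m_r^2)}.\tag{18}$$

The last step uses (16) and

$$\varphi(t)\le\frac C{1+t^2}\le\frac{2C\,(1+(t-m_r)^2)}{1+m_r^2}.$$

It remains to sum over $r$. Put $u_r=(r+\frac12-\frac{d_n}2)/\nu$. By Hoeffding's inequality, one of $\mathbb P(D_0\le r)$ and $\mathbb P(D_0>r)$ is at most $e^{-u_r^2/6}$. By (16) and Chebyshev's inequality, both are at least $\frac12\Phi(-|m_r|-C)$. Therefore $1+u_r^2\le C(1+m_r^2)$.

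The $u_r$ are equally spaced with step $1/\nu\le2$, so $\nu^{-1}\sum_r(1+u_r^2)^{-1}\le C$. Substituting (18) into (17) completes the proof. ∎

*Proof of Theorem IV.2:* A uniformly random nonzero linear form agrees at two given pixels with probability at most $1/q$. So Corollary III.3 applies with $K=16k$. Then (5) gives the lower bound $\sigma^2/(1+64k)$. Theorem III.2 gives $2^{-18}\sigma^2/k$ for the two-valued images.

For the upper bound, let $f$ be the Lovász extension of the function $\psi$ in (6), which is submodular because rank functions are. By (15), adding $i$ to $S$ changes $\psi$ by $d/2-D(i\mid S)$. The monomial degrees have mean $d/2$, so $\psi(\Omega)=0$.

Let $x$ be a plane wave. By affine invariance, we may assume that it depends only on the first coordinate $X_1$. Order the hyperplanes $X_1=c_0,\dots,X_1=c_{q-1}$ so that $x$ is nonincreasing. Within each hyperplane, order the pixels by decreasing $z$.

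Put $n=k-1$, and define $D_i$ and $Y_i$ within each hyperplane as in Lemma C.4. We claim that, for $i$ in the hyperplane $X_1=c_j$,

$$D(i\mid S_i)=j+D_i .$$

Indeed, a reduced polynomial that vanishes on the earlier hyperplanes is divisible by $\prod_{l<j}(X_1-c_l)$. If it vanishes on $S_i$ but not at $i$, the restriction of the quotient to $X_1=c_j$ has degree at least $D_i$. Conversely, multiplying a polynomial that attains $D_i$ by this product gives degree $j+D_i$.

By Theorem A.1, $(\sigma/\nu)f$ has a subgradient $g$ at $x$ with

$$g_i=\frac\sigma\nu\Big(\frac{q-1}2-j\Big)+\sigma Y_i .$$

The first term is deterministic, and its mean square over the pixels is $\sigma^2(q^2-1)/(12\nu^2)=\sigma^2/n$. Lemma C.4 now gives

$$\frac1N\mathbb E\|\sigma z-g\|^2=\frac{\sigma^2}n+\sigma^2\,\mathbb E(z_0-Y_0)^2\le\frac{C\sigma^2}k .$$

This is uniform in $x$, and Lemma C.1 finishes the proof. ∎

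*Proof of Proposition IV.3:* It suffices to construct Lipschitz maps, which can then be smoothed as in Lemma C.1.

For part 1, let $\Pi_P$ project onto the zero-mean images in $V_P$. Nonparallel hyperplanes meet in $N/q^2$ pixels, so these spaces are mutually orthogonal. There are $(N-1)/(q-1)$ of them, each of dimension $q-1$, so they span all zero-mean images.

Take $t=\sqrt q+\sqrt{2\log N}$. The proximal mapping of $\sigma t\sum_P\|\Pi_Px\|$ keeps the mean and applies block soft thresholding. The mean contributes $\sigma^2$ to the expected squared error, and the block of the true layout contributes at most $2\sigma^2(q+t^2)$. By Gaussian concentration, every other block contributes $\sigma^2\mathbb E(\|\Pi_Pz\|-t)_+^2\le2\sigma^2/N$. Adding these terms and dividing by $N$ proves part 1.

For part 2, we borrow the max–min form familiar from isotonic regression. Let $\bar y_i(P,Q)$ be the mean of $y$ over the intersection of the cells of $P$ and $Q$ that contain $i$. Set

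$$H_i(y)=\max_P\min_Q\bar y_i(P,Q).$$

This map preserves order and commutes with adding constants, so its smoothed gradient is row stochastic. If $x\in V_{P_0}$, then

$$\sigma\min_Q\bar z_i(P_0,Q)\le H_i(x+\sigma z)-x_i\le\sigma\max_P\bar z_i(P,P_0).$$

These bounds involve fewer than $N$ centered Gaussian averages, each of variance at most $q^2/N$. The expectation of their largest square is at most $Cq^2(\log N)/N$. ∎
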